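# Gap Sampling Beyond Acceleration for Conditional Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much block duality gaps can speed up the training of a conditional random field (CRF). With $n$ examples and condition number $\kappa$, the gap sampling theorem of Le Priol et al. (2018) halves the error in $O(n+\kappa)$ iterations in the worst case. Accelerated methods need $O(n+\sqrt{n\kappa})$. We give a gap sampling method that needs $\tilde O(n+n^{2/3}\kappa^{1/3})$ after an additive start-up cost. The bound holds in every dimension and on every trajectory, with no assumption on how uneven the gaps are. Among span methods, it is optimal up to logarithmic factors, and stale gaps cannot attain it.

## 1 INTRODUCTION

Training a CRF means minimizing a regularized average of $n$ log-partition functions. Stochastic dual coordinate ascent (SDCA) does this with one marginalization call per iteration (Shalev-Shwartz and Zhang, 2016). Le Priol et al. (2018) proposed to draw each example in proportion to its duality gap. Assuming that all current gaps are known, their main theorem bounds the expected dual suboptimality by

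$$h_t\le\Big(1-\frac{\chi^2}{n+R/\lambda}\Big)^t h_0. \tag{1}$$

Here $\lambda$ is the regularization, $R$ is the largest squared feature radius, and $\chi^2\in[1,n]$ bounds the non-uniformity of the gaps from below along all trajectories. A single iterate with equal gaps forces $\chi=1$, which gives the rate of uniform sampling.

Acceleration has a better worst case and uses no gaps at all. We ask whether gaps can improve on acceleration.

**Contributions.** For CRFs, they can. The table omits logarithmic factors, and $\kappa\le R/\lambda$ is defined in (2).

| Method | Iterations to halve the error | Needs current gaps |
|---|---|---|
| Uniform SDCA | $n+R/\lambda$ | no |
| Gap sampling (1) | $(n+R/\lambda)/\chi^2$ | yes |
| Accelerated importance sampling | $n+\sqrt{n\kappa}$ | no |
| **Theorem 1**, after start-up | $n+n^{2/3}\kappa^{1/3}$ | yes |

For $\kappa\ge n$, we gain a factor $(\kappa/n)^{1/6}$ over acceleration, and at least $(\kappa/n)^{2/3}$ over the worst case of (1). Theorem 2 gives a matching lower bound for span methods. It also shows that without current gaps they need $\Omega(\min\{\sqrt{n\kappa},\,n\kappa^{1/3}\})$ calls. As in (1), we count iterations and oracle calls. We do not claim a better running time.

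**Related work.** Adaptive selection of dual blocks was also studied by Csiba et al. (2015), Osokin et al. (2016), Perekrestenko et al. (2017) and Dünner et al. (2017). Their analyses are not accelerated. For accelerated rates, see Allen-Zhu et al. (2016), Lan and Zhou (2018) and Wang and Zhang (2022). The lower bounds in the last two papers concern general smooth losses, and we avoid them by using the structure of the log-partition function.

The closest work is that of Karmarkar et al. (2025, 2026), culminating in $\tilde O(\epsilon^{-2/3})$ matrix-vector products for games over a simplex. This matches a lower bound of Kornowski and Shamir (2024). After smoothing, it corresponds to $\kappa^{1/3}$ for a single softmax. We borrow two of their ideas: features reweighted by a probability vector have a bounded Frobenius norm, and tying an iterate to several earlier ones limits the drift of the weights. Related cube roots appear in Carmon et al. (2020) and Liu et al. (2023). Treating all examples as one block costs $n\kappa^{1/3}$ calls (Corollary 3). Our main contribution is to save another factor $n^{1/3}$ by selecting blocks through their gaps.

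Like Dong et al. (2022), we keep one outer model per component and work with the centroid of a log-concave density. Their complexity grows with the sum of the dimensions of the components. Martínez-Rubio and Guzmán (2026) and Loginov et al. (2026) use Gaussian averages to define centers, with nearly dimension-free rates on $\ell_1$ balls. Our line search between the best point and a center is in the spirit of Bubeck et al. (2015).

**Outline.** Section 2 describes the problem and its oracles. Sections 3 and 4 present the method. Section 5 explains the rates, and Section 6 discusses their scope. Appendix A contains the formal theorems, followed by their proofs.

## 2 CONDITIONAL RANDOM FIELDS

### 2.1 PRIMAL AND DUAL PROBLEMS

Example $i$ has $M_i$ labelings $y$, with corrected features $\psi_i(y)=F(x_i,y_i)-F(x_i,y)\in\mathbb R^d$. These are the columns of a matrix $A_i$. The primal objective is

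$$P(w)=\frac\lambda2\|w\|^2+\frac1n\sum_i f_i(w),\qquad f_i(w)=\log\sum_y e^{-\langle w,\psi_i(y)\rangle}.$$

Its minimizer is $w^\star$ and its minimum is $P^\star$. All norms are Euclidean. Writing $a_i(w)=p(\cdot\mid x_i;w)$, we have $\nabla f_i(w)=-A_ia_i(w)$. The dual objective takes one distribution $\alpha_i$ per example:

$$D(\alpha)=-\frac\lambda2\Big\|\frac1{\lambda n}\sum_iA_i\alpha_i\Big\|^2+\frac1n\sum_iH(\alpha_i),$$

where $H$ is the entropy. Let $R_i=\max_y\|\psi_i(y)\|^2>0$ and $R=\max_iR_i$. We use the condition number of accelerated importance sampling:

$$\tilde R=\Big(\frac1n\sum_i\sqrt{R_i}\Big)^2\le R,\qquad \kappa=\tilde R/\lambda. \tag{2}$$

### 2.2 DUALITY GAPS

A distribution $a$ defines an affine minorant $\ell_{i,a}(w)=H(a)-\langle w,A_ia\rangle$ of $f_i$. The block gap used in (1) is

$$f_i(w)-\ell_{i,\alpha_i}(w)=D_{KL}(\alpha_i\,\|\,a_i(w)).$$

The minorants are stored, so knowing all the gaps at $w$ amounts to knowing all the losses there. We therefore distinguish two operations.

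- A **call** to block $i$ at $w$ returns $f_i(w)$, the marginals of $a_i(w)$, and $\nabla f_i(w)$.
- A **sweep** at $w$ returns the numbers $f_1(w),\dots,f_n(w)$.

An iteration in (1) uses one call and one sweep. Ours uses at most one call and logarithmically many sweeps.

### 2.3 MIDPOINTS

Loss values also control distances between distributions. With square roots taken entrywise,

$$f_i(u)+f_i(v)-2f_i\Big(\frac{u+v}2\Big)=-2\log\Big\langle\sqrt{a_i(u)},\sqrt{a_i(v)}\Big\rangle\ge\Big\|\sqrt{a_i(u)}-\sqrt{a_i(v)}\Big\|^2. \tag{3}$$

The equality follows from the definition of $f_i$, and the inequality from $-\log x\ge1-x$. So either two points give similar distributions, or their midpoint has a much smaller loss than their average loss.

## 3 TEMPERED DUAL COORDINATE ASCENT

### 3.1 GENERAL SETTING

Any affine minorants $\ell_i\le f_i$ certify the lower bound

$$D[\ell]:=\min_w\Big\{\frac\lambda2\|w\|^2+\frac1n\sum_i\ell_i(w)\Big\}\le P^\star.$$

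The method runs in phases. A phase starts from $(w_1,\ell)$ and a number $G>0$ with $P(w_1)-D[\ell]\le G$, and halves this bound. Its parameters are

$$L=24+\lceil2\log_2(n+\kappa)\rceil,\qquad k=\Big\lceil\min\Big\{10L^{3/2}\sqrt{\kappa/n},\ 5L\big((1+2L^2G)\kappa/n\big)^{1/3}\Big\}\Big\rceil,$$

$$T=135nLk,\qquad \theta=\frac G{24Lk}. \tag{4}$$

Block $i$ keeps a model $m_i\le f_i$, the maximum of $\ell_i$ and of the tangents collected during the phase. The models define a lower objective and a Gibbs density at temperature $\theta$:

$$\hat P(w)=\frac\lambda2\|w\|^2+\frac1n\sum_im_i(w),\qquad q(w)\propto e^{-n\hat P(w)/\theta}.$$

For $t\ge1$, let $\pi(t)$ be $t$ minus the largest power of two dividing $t$.

> **Algorithm 1: one phase**
>
> Set $m_i=\ell_i$ for all $i$, and $u_0=w_1$. For $t=1,2,\dots$:
>
> 1. **Center.** Let $z_t$ be the mean of $q$.
> 2. **Line search.** Let $\varphi(\tau)=P(w_t+\tau(z_t-w_t))-P(w_t)$. If $\varphi(1)\le G/T$, take $\tau=1$. Otherwise find $\tau\in(0,1)$ with $0\le\varphi(\tau)\le G/T$ by bisection. Set $u_t=w_t+\tau(z_t-w_t)$.
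> 3. **Record.** Let $w_{t+1}$ minimize $P$ among $w_t$, $u_t$ and $(u_t+u_{\pi(t)})/2$.
> 4. **Gaps.** For all $i$, let
> $$g_i=f_i(w_t)+\frac{f_i(u_t)-f_i(w_t)}\tau-\mathbb E_q\,m_i.$$
> 5. **Exit.** If $\max_ig_i\le\theta$, choose convex combinations $\ell_i^+$ of the affine pieces of $m_i$ that maximize $D[\ell^+]$. Return $(w_{t+1},\ell^+)$.
> 6. **Sampling.** Otherwise draw $i$ with probability proportional to $(g_i-\theta)_+$. Call block $i$ at $u_t$, and replace $m_i$ by its maximum with the tangent of $f_i$ at $u_t$.

If $\tau=1$ and every model is a single piece $\ell_{i,\alpha_i}$, then $z_t$ is the SDCA weight vector and $g_i$ is exactly the gap of Section 2.2.

### 3.2 ADAPTATION TO CRF

We start from $w=0$ and the point masses on the true labels, whose minorants are $\ell_i=0$. The initial gap is

$$G_0=\frac1n\sum_i\log M_i.$$

Phase $j=0,1,\dots$ uses $G=2^{-j}G_0$.

The tangent of $f_i$ at $u$ is $\ell_{i,a_i(u)}$. Hence each returned $\ell_i^+$ is a convex combination of minorants $\ell_{i,a}$. Let $\alpha_i$ be the same combination of the distributions $a$. Concavity of the entropy gives $\ell_i^+\le\ell_{i,\alpha_i}$, so

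$$D(\alpha)\ge D[\ell^+]. \tag{5}$$

This $\alpha$ is our dual output. Its clique marginals are combinations of those returned by the calls.

## 4 IMPLEMENTATION

1. Only affine functions are needed to run the method and certify its accuracy. No entropy of a mixture is evaluated.
2. Steps 1 and 4 require expectations under an explicit log-concave density, and Step 5 is a convex quadratic program. These use stored vectors and no further access to the data. We treat them as exact. They are far more expensive than an SDCA update.
3. We have not optimized the constants in (4), and we report no experiments.

## 5 ADAPTIVE SAMPLING

### 5.1 ASCENT LEMMA

Let $\sigma^2=\theta/(\lambda n)$ and $\nu=\mathcal N(0,\sigma^2I)$. We measure progress by a soft version of the lower bound $\min\hat P$:

$$\Phi=-\frac\theta n\log\mathbb E_{\xi\sim\nu}\exp\Big(-\frac1\theta\sum_im_i(\xi)\Big). \tag{6}$$

Lemma 4 shows that a call to any block with $g_i>\theta$ raises $\Phi$ by at least $\theta/(4n)$. The SDCA step size $(1+R/(\lambda n))^{-1}$ is absent from this estimate.

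### 5.2 GAP SAMPLING

The condition number enters only through the excess of $\Phi$ over $\min\hat P$. This excess is small when the stored slopes, suitably centered, lie near a subspace of low dimension. The midpoints in Step 3 force this to happen.

Ignore logarithms and take $G\le1$. Lemma 7 then gives a subspace of dimension $O(nk)$ at average distance $O(\sqrt{\tilde RG}/k)$ from the slopes. The excess is of order

$$k\theta+\sigma\sqrt{\tilde RG}/k.$$

With $\theta$ a small multiple of $G/k$, this is a small fraction of $G$ once $k^3\gtrsim\kappa/n$. A phase then lasts about $nk=n^{2/3}\kappa^{1/3}$ iterations. The subspace appears only in the proof.

### 5.3 STALE GAPS

The practical algorithm of Le Priol et al. refreshes a gap only when its block is called, and they leave its analysis open. Theorem 2(b) limits every span method of this kind. For $1000n\le\kappa\le n^3$, its worst case is $\Omega(\sqrt{n\kappa})$ calls. Current gaps are thus polynomially more useful than stale ones.

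## 6 DISCUSSION

Theorem 1 concerns the CRF loss with $\ell_2$ regularization, whereas (1) also holds for other smooth losses and regularizers. Some restriction is necessary. The separable quadratics of Wang and Zhang (2022) require order $\sqrt{n\kappa}$ gradients from a span method, however it selects its blocks.

Bound (1) can still be the smaller one when $\chi$ is very large. Alternating the two algorithms and keeping the better dual bound gives both guarantees at twice the cost.

Two questions remain open: whether a cheap update can replace the Gibbs expectations, and whether the lower bounds extend beyond span methods.

### References

- Z. Allen-Zhu, Z. Qu, P. Richtárik, Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. *ICML*, 2016.
- S. Bubeck, Y. T. Lee, M. Singh. A geometric alternative to Nesterov's accelerated gradient descent. arXiv:1506.08187, 2015.
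- Y. Carmon et al. Acceleration with a ball optimization oracle. arXiv:2003.08078, 2020.
- D. Csiba, Z. Qu, P. Richtárik. Stochastic dual coordinate ascent with adaptive probabilities. *ICML*, 2015.
- S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811, 2022.
- C. Dünner, T. Parnell, M. Jaggi. Efficient use of limited-memory accelerators for linear learning on heterogeneous systems. *NIPS*, 2017.
- B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 1960.
- S. Kakade, A. Ng. Online bounds for Bayesian algorithms. *NIPS*, 2004.
- I. Karmarkar, L. O'Carroll, A. Sidford. Solving zero-sum games with fewer matrix-vector products. arXiv:2509.04426, 2025.
- I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.
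- G. Kornowski, O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990, 2024.
- G. Lan, Y. Zhou. An optimal randomized incremental gradient method. *Math. Program.*, 2018.
- R. Le Priol, A. Piché, S. Lacoste-Julien. Adaptive stochastic dual coordinate ascent for conditional random fields. *UAI*, 2018. arXiv:1712.08577.
- Y. Liu, H. Zhao, Y. Xu, P. Yue, C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.
- T. Loginov et al. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.
- D. Martínez-Rubio, C. Guzmán. Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates. arXiv:2609.20701, 2026.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- A. Osokin et al. Minding the gaps for block Frank-Wolfe optimization of structured SVMs. *ICML*, 2016.
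- D. Perekrestenko, V. Cevher, M. Jaggi. Faster coordinate descent via adaptive importance sampling. *AISTATS*, 2017.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.
- S. Shalev-Shwartz, T. Zhang. Accelerated proximal stochastic dual coordinate ascent for regularized loss minimization. *Math. Program.*, 2016.
- N. Wang, S. Zhang. A gradient complexity analysis for minimizing the sum of strongly convex functions with varying condition numbers. arXiv:2208.06524, 2022.
- Q. Zhou. Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807, 2026.

## A THE COMPLEXITY OF GAP SAMPLING

### A.1 SETTING

The analysis of a phase uses three properties.

- **(A1)** Each $f_i$ is convex with an $R_i$-Lipschitz gradient.
- **(A2)** $\nabla f_i(w)=-A_ia_i(w)$, where $a_i(w)$ is a probability vector and the columns of $A_i$ have squared norm at most $R_i$.
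- **(A3)** $f_i(u)+f_i(v)-2f_i(\frac{u+v}2)\ge\|\sqrt{a_i(u)}-\sqrt{a_i(v)}\|^2$.

For a CRF, (A1) holds because the Hessian is the covariance of $\psi_i$. Section 2 gives the other two.

A bar denotes an average over blocks. Note that $\bar R\le n\tilde R$. The choice of $L$ gives $2^{L/2}\ge4096(n+\kappa)$ and $2^{L/2}\ge L^{5/2}$. The choice of $k$ gives $T\le810L^{5/2}(n+\kappa)$. Hence

$$2^L\ge4096L^{5/2}(n+\kappa)>T. \tag{7}$$

A **span method** learns about the data only through its oracle answers. Its call points and its output lie in the span of the gradients returned so far. It may be randomized. SDCA, with any of the gap rules above, is a span method. So is our method, by (11) below.

### A.2 THEOREMS

**Theorem 1 (Tempered gap sampling).** *Run the phases of Section 3.2 on any CRF. Each iteration uses at most one call and $O(L)$ sweeps. After $t$ iterations, the pair $(w,\alpha)$ from the last completed phase, or the initial pair if there is none, satisfies on every trajectory*

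$$P(w)-D(\alpha)\le2G_0\,2^{-(t-t_0)/N},$$

*where*

$$N=135Ln+675L^2n^{2/3}\kappa^{1/3},\qquad t_0=4200L^{8/3}n^{2/3}(\kappa G_0)^{1/3}.$$

*The bound also holds with $t_0=0$ and $N=135Ln+1350L^{5/2}\sqrt{n\kappa}$.*

The duality gap bounds both the primal and the dual suboptimality. By the last sentence of the theorem, the start-up never makes the method slower than acceleration by more than logarithmic factors.

**Theorem 2 (Lower bounds).** *Let $n\ge2$, $\kappa\ge1000n$ and $0<\epsilon<1/(16\kappa)$. Count the calls that a span method makes before its span contains a point with $P(w)-P^\star\le\epsilon$. The following hold for CRFs with all $R_i=\lambda\kappa$ and $G_0\le\log\kappa$.*

*(a) On some instance, at least $n^{2/3}\kappa^{1/3}/4$ calls are needed, even if sweeps are free.*

*(b) For some distribution over instances, every method without sweeps needs at least $\min\{\sqrt{n\kappa},n\kappa^{1/3}\}/100$ calls in expectation.*

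**Corollary 3 (No sweeps).** *If $R\ge\lambda$ and $0<\epsilon\le G_0/2$, a duality gap $\epsilon$ can be reached without sweeps in $\tilde O\big(n(R/\lambda)^{1/3}(G_0^{1/3}+\log(G_0/\epsilon))\big)$ calls.*

At accuracy of order $1/\kappa$, Theorem 1 matches (a) up to logarithms. The better of Corollary 3 and acceleration matches (b).

### A.3 PROOFS

**Lemma 4 (Ascent).** *Step 6 increases $\Phi$ by at least $\theta/(4n)$.*

*Proof.* Let $\ell'$ be the new tangent. It is affine, equals $f_i$ at $u_t$, and is at most $f_i$ at $w_t$. Therefore

$$\ell'(z_t)=\frac{\ell'(u_t)-(1-\tau)\ell'(w_t)}\tau\ge f_i(w_t)+\frac{f_i(u_t)-f_i(w_t)}\tau.$$

So the concave function $X=\ell'-m_i$ satisfies $\mathbb E_qX\ge g_i>\theta$.

We recall the proof of a standard form of the inequality of Grünbaum (1960), namely $q(X\ge\mathbb E_qX)\ge1/e$. Let $S(s)=q(X\ge s)$. Marginals of log-concave functions are log-concave (Prékopa, 1973). Applying this to $(w,s)\mapsto q(w)\mathbf 1\{X(w)\ge s\}$ shows that $\log S$ is concave. For any real random variable, $q(S(X)\le v)\le v$ for $v\in(0,1)$, so $\mathbb E_q\log S(X)\ge-1$. Jensen's inequality gives $\log S(\mathbb E_qX)\ge-1$.

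The update adds $X_+$ to $m_i$. Thus $\Phi$ increases by $-\frac\theta n\log\mathbb E_qe^{-X_+/\theta}$, and

$$\mathbb E_qe^{-X_+/\theta}\le1-e^{-1}(1-e^{-1})\le e^{-1/4}.\qquad\square$$

In Lemmas 5 to 8, fix $t\le T$ such that iterations $1,\dots,t$ of the phase have been executed. The vectors $a_i(u_s)$ are defined whether or not block $i$ was called at $u_s$.

**Lemma 5 (Movement).** *Let $Q_i=\sum_{s=1}^t\|\sqrt{a_i(u_s)}-\sqrt{a_i(u_{\pi(s)})}\|^2$. Then $\bar Q\le2LG$.*

*Proof.* Put $p_s=P(w_s)$ and $p_0=p_1$. This sequence is non-increasing and lies in $[P^\star,P^\star+G]$. Step 2 ensures $P(u_s)\le p_s+G/T$, which also holds for $s=0$. By (A3), convexity of the regularizer and Step 3,

$$\begin{aligned}\frac1n\sum_i\Big\|\sqrt{a_i(u_s)}-\sqrt{a_i(u_{\pi(s)})}\Big\|^2&\le P(u_s)+P(u_{\pi(s)})-2p_{s+1}\\&\le(p_{\pi(s)}-p_s)+2(p_s-p_{s+1})+2G/T.\end{aligned}$$

By (7), the intervals $(\pi(s),s]$ have at most $L$ different lengths. Intervals of the same length are disjoint, so the first terms sum to at most $LG$. The remaining terms sum to at most $4G\le LG$. $\square$

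The next lemma combines a trace bound with the dyadic argument of the Rademacher–Menshov inequality.

**Lemma 6 (Width of one block).** *For each $i$ and each real $k_i>0$, there is a subspace $V_i$ of dimension at most $2k_i$ such that, for all $s\le t$, the vector $v=\nabla f_i(u_s)-\nabla f_i(u_0)$ satisfies*

$$\|v\|^2\le4LR_iQ_i,\qquad \operatorname{dist}(v,V_i)^2\le\frac{4L^2R_iQ_i}{k_i}\min\Big\{1,\frac{2+2LQ_i}{k_i}\Big\}.$$

*Proof.* Write $a^s=a_i(u_s)$, and for $s\ge1$ set

$$\Delta_s=\sqrt{a^s}-\sqrt{a^{\pi(s)}},\qquad d_s=A_i(a^s-a^{\pi(s)}).$$

The path $s,\pi(s),\pi(\pi(s)),\dots,0$ has at most $L$ edges, and $-v$ is the sum of the vectors $d_r$ along it. Cauchy–Schwarz along this path gives, for every label,

$$\max_{s\le t}a^s(y)\le\omega(y):=2a^0(y)+2L\sum_{r=1}^t\Delta_r(y)^2.$$

The matrix $C=\sum_y\omega(y)\psi_i(y)\psi_i(y)^\top$ has trace at most $R_i(2+2LQ_i)$. Factor $a^r-a^{\pi(r)}$ as a difference of squares. For any unit vector $e$, Cauchy–Schwarz gives

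$$\langle e,d_r\rangle^2\le\|\Delta_r\|^2\sum_y\Big(\sqrt{a^r(y)}+\sqrt{a^{\pi(r)}(y)}\Big)^2\langle e,\psi_i(y)\rangle^2\le4\|\Delta_r\|^2\min\{R_i,\,e^\top Ce\}. \tag{8}$$

In particular $\|d_r\|^2\le4R_i\|\Delta_r\|^2$. Summing along the path with Cauchy–Schwarz proves the first claim.

Let $V_i$ be spanned by two families:

- the eigenvectors of $C$ with eigenvalue above $R_i(2+2LQ_i)/k_i$;
- the vectors $d_r$ with $\|\Delta_r\|^2>Q_i/k_i$.

Each family contributes at most $k_i$ dimensions. Take a unit vector $e\perp V_i$. For each $r$, either $\langle e,d_r\rangle=0$, or (8) gives

$$\langle e,d_r\rangle^2\le\frac{4R_iQ_i}{k_i}\min\Big\{1,\frac{2+2LQ_i}{k_i}\Big\}.$$

Summing over at most $L$ edges proves the second claim. $\square$

**Lemma 7 (Width of the models).** *Let $\mathcal S_i$ be the set of slopes of the pieces of $m_i$, each shifted by $-\nabla f_i(u_0)$. There is a subspace $V$ of dimension at most $3nk$ such that $B_i=\max_{v\in\mathcal S_i}\|v\|$ and $W_i=\max_{v\in\mathcal S_i}\operatorname{dist}(v,V)$ satisfy*

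$$\bar B^2\le9L^2n\kappa\lambda G,\qquad \bar W^2\le0.16\,\lambda nkG.$$

*Proof.* First consider the initial piece $\ell_i$. Let $\gamma_i=f_i(u_0)-\ell_i(u_0)$, so that $\bar\gamma\le P(u_0)-D[\ell]\le G$. The function $f_i-\ell_i$ is non-negative and $R_i$-smooth. Hence $\|\nabla\ell_i-\nabla f_i(u_0)\|^2\le2R_i\gamma_i$.

Together with Lemma 6, this gives $B_i^2\le R_i(4LQ_i+2\gamma_i)$. By Cauchy–Schwarz and Lemma 5,

$$\bar B^2\le\bar R(8L^2+2)G\le9L^2n\tilde RG.$$

Now apply Lemma 6 with $k_i=k\sqrt{R_i/\tilde R}$, so that $\sum_ik_i=nk$. Let $V$ be spanned by all the $V_i$ and the $n$ vectors $\nabla\ell_i-\nabla f_i(u_0)$. Its dimension is at most $2nk+n\le3nk$. The two branches of the minimum in Lemma 6 give

$$W_i^2\le\frac{4L^2}{k}\sqrt{R_i\tilde R}\;Q_i,\qquad W_i^2\le\frac{4L^2\tilde R}{k^2}\,Q_i(2+2LQ_i).$$

Take square roots and average. Cauchy–Schwarz and Lemma 5 yield

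$$\bar W^2\le\frac{16L^3\lambda\kappa G}k\min\Big\{1,\frac{1+2L^2G}k\Big\}.$$

By (4), either $k^2\ge100L^3\kappa/n$ or $k^3\ge125L^3(1+2L^2G)\kappa/n$. In both cases the right side is at most $0.16\,\lambda nkG$. $\square$

**Lemma 8 (Effect of the temperature).** *Initially $\Phi=D[\ell]$. For the current models, with $z$ the mean of $q$,*

$$\frac\lambda2\|z\|^2+\frac1n\sum_i\mathbb E_qm_i\ \le\ \Phi\ \le\ \min\hat P+\frac{3G}8. \tag{9}$$

*Proof.* The initial value follows from the Gaussian moment generating function. By the Gibbs variational principle,

$$\Phi=\min_{q'}\Big\{\frac1n\sum_i\mathbb E_{q'}m_i+\frac\theta nD_{KL}(q'\|\nu)\Big\}, \tag{10}$$

and $q$ attains the minimum. The left inequality follows from

$$D_{KL}(q\|\nu)=D_{KL}\big(q\,\|\,\mathcal N(z,\sigma^2I)\big)+\frac{\|z\|^2}{2\sigma^2}.$$

For the right inequality we test (10) on a Gaussian, as Kakade and Ng (2004) do for regret bounds. Let $w^\circ$ minimize $\hat P$. Let $\zeta$ be a centered Gaussian with independent components, of standard deviation $e^{-L}\sigma$ in each direction of $V$ and $\sigma$ in each direction of $V^\perp$. The law $q'$ of $w^\circ+\zeta$ satisfies

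$$\frac\theta nD_{KL}(q'\|\nu)\le\frac\lambda2\|w^\circ\|^2+\frac\theta nL\dim V\le\frac\lambda2\|w^\circ\|^2+\frac G8.$$

Moreover,

$$m_i(w^\circ+\zeta)\le m_i(w^\circ)+\langle\nabla f_i(u_0),\zeta\rangle+\max_{v\in\mathcal S_i}\langle v,\zeta\rangle.$$

The middle term has mean zero. The maximum is over at most $T+1\le2^L$ centered Gaussians, each with standard deviation at most $\sigma(e^{-L}B_i+W_i)$. Its mean is thus at most $\sqrt{2L}\,\sigma(e^{-L}B_i+W_i)$. We obtain

$$\Phi\le\min\hat P+G/8+\sqrt{2L}\,\sigma\big(e^{-L}\bar B+\bar W\big).$$

Since $2L\sigma^2=G/(12\lambda nk)$, Lemma 7 and (7) give

$$2L\sigma^2\bar W^2\le\frac{G^2}{75},\qquad 2L\sigma^2e^{-2L}\bar B^2\le L^2\kappa e^{-2L}G^2\le\frac{G^2}{64}.$$

Each of the last two terms in the bound on $\Phi$ is therefore at most $G/8$. $\square$

**Proof of Theorem 1.**

*Length of a phase.* Initially $\Phi\ge P^\star-G$. Suppose Step 6 is executed $T$ times. Lemma 4 then gives

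$$\Phi\ge P^\star-G+\frac{T\theta}{4n}=P^\star+\frac{13}{32}G.$$

But $\hat P\le P$, so (9) gives $\Phi\le P^\star+\frac{12}{32}G$. This contradiction shows that the phase exits at some iteration $t\le T$.

*Accuracy at exit.* Convexity gives $\|z_t\|^2\ge\|w_t\|^2+(\|u_t\|^2-\|w_t\|^2)/\tau$. With the definition of $g_i$, this yields

$$\frac\lambda2\|z_t\|^2+\frac1n\sum_i\mathbb E_qm_i+\bar g\ \ge\ P(w_t)+\frac{\varphi(\tau)}\tau\ \ge\ P(w_{t+1}).$$

For the last inequality, the middle expression equals $P(u_t)$ if $\tau=1$, and is at least $P(w_t)$ otherwise. At exit, $\bar g\le\theta\le G/8$. So (9) implies

$$P(w_{t+1})\le\min\hat P+G/2.$$

Each $m_i(w)$ is a maximum over the mixing weights of its pieces. These weights range over a compact convex set, and the objective is linear in them and convex in $w$. The minimax theorem gives $D[\ell^+]=\min\hat P$. Thus $P(w_{t+1})-D[\ell^+]\le G/2$, and (5) transfers this bound to $\alpha$.

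*Number of sweeps.* The density $q$ is locally Lipschitz with Gaussian tails. Integration by parts gives $\mathbb E_q\nabla\hat P=0$, that is,

$$z_t=-\frac1{\lambda n}\sum_i\mathbb E_q\nabla m_i. \tag{11}$$

Hence $\|z_t-z_1\|\le2\bar B/\lambda$. Both $z_1$ and $w_t$ are within $\sqrt{2G/\lambda}$ of $w^\star$, because

$$P^\star\ge D[\ell]+\tfrac\lambda2\|w^\star-z_1\|^2,\qquad P(w_t)\ge P^\star+\tfrac\lambda2\|w_t-w^\star\|^2.$$

By Lemma 7, the search segment lies within distance $\rho=(2+6L\sqrt{n\kappa})\sqrt{G/\lambda}$ of $w^\star$. The gradient of $P$ is $\lambda(1+n\kappa)$-Lipschitz and vanishes at $w^\star$. On $[0,1]$ we therefore have

$$|\varphi'|\le2\lambda(1+n\kappa)\rho^2\le2^{O(L)}G.$$

Bisection maintains an interval with $\varphi\le0$ at its left end and $\varphi>G/T$ at its right end. Such an interval has length at least $2^{-O(L)}/T$. By (7), the search ends after $O(L)$ sweeps. Step 3 needs one more sweep, and Step 4 reuses known values.

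*Summing over phases.* By (4), phase $j$ takes at most

$$N+675L^{8/3}n^{2/3}\big(2\kappa\,2^{-j}G_0\big)^{1/3}$$

iterations. The second terms sum to at most $t_0$. If exactly $J$ phases are complete after $t$ iterations, then $t<(J+1)N+t_0$ and the gap is at most $2^{-J}G_0$. This proves the main bound. The other branch of the minimum defining $k$ proves the last statement. $\square$

**Proof of Corollary 3.** The single loss $f=\frac1n\sum_if_i$ satisfies (A1)–(A3) with radius $R$, matrix $[A_1,\dots,A_n]$ and probability vector $(a_1,\dots,a_n)/n$. Apply the preceding proof with one block. A call or a sweep for $f$ costs $n$ ordinary calls. Using the same mixing weights for all examples gives (5). $\square$

The lower bounds adapt the chain of Nesterov (2004). Part (a) uses one chain per block, as in Lan and Zhou (2018). Part (b) gives the links random owners, a device also used by Zhou (2026).

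Put $R=\lambda\kappa$ and $b=\sqrt{R/2}$. Each example is a one-node CRF with $M=2r+2$ labels, where $r\ge1$. They are the true label, one extra label, and $r$ pairs of labels with opposite corrected features. A **chain** on coordinates $e_1,\dots,e_K$ consists of:

- a **source**, which is an extra label with corrected feature $be_1$;
- **links** $j=1,\dots,K-1$, which are pairs with corrected features $\pm b(e_j-e_{j+1})$.

Different chains use disjoint coordinates. Unused extra labels have corrected feature $0$. Unused pairs have corrected features $\pm\sqrt R\,e_0$, where $e_0$ belongs to no chain. Thus $R_i=R$ for every $i$, and $G_0=\log M$.

**Lemma 9 (Chains).** *Suppose $4K^2M\le\kappa/n$. If $w$ vanishes on the last coordinate of some chain, then $P(w)-P^\star\ge1/(16\kappa)$.*

*Proof.* By symmetry and strict convexity, $w^\star$ vanishes on $e_0$. Let $v_1,\dots,v_K$ be its coordinates on any chain, and let $Z_i=e^{f_i(w^\star)}$. Write $o(j)$ for the block owning link $j$, and $o(0)$ for the block owning the source. Set $s_j=b(v_j-v_{j+1})$ and

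$$\eta_0=\frac{be^{-bv_1}}{Z_{o(0)}},\qquad\eta_j=\frac{2b\sinh s_j}{Z_{o(j)}}\quad(1\le j<K),\qquad\eta_K=0.$$

Stationarity reads $\lambda nv_j=\eta_{j-1}-\eta_j$.

If $v_K\le0$, backward induction gives $v_j\le0$ and $\eta_{j-1}\le0$ for all $j$. This contradicts $\eta_0>0$. So $v_K>0$, and the same induction gives

$$v_1>\dots>v_K>0,\qquad0\le\eta_j\le\eta_0=\lambda n\sum_{j'}v_{j'}\le\lambda nKv_1. \tag{12}$$

Every $Z_i$ is at least $2r+1$, so $\eta_0\le b/(2r+1)$. Each link owned by block $i$ thus has $2\sinh s_j\le Z_i/(2r+1)$. The extra label has weight at most $1$, and $2\cosh s\le2+2\sinh s$ for $s\ge0$. Hence $Z_i\le M+Z_i/2$, which means $Z_i\le2M$.

It follows that $s_j\le\sinh s_j\le\eta_0M/b$. The hypothesis says $b^2/(\lambda n)\ge2K^2M$. With (12), we get

$$v_1-v_K\le\frac{\lambda nK^2M}{b^2}\,v_1\le\frac{v_1}2.$$

Also $\lambda nKv_1\ge\eta_0\ge be^{-bv_1}/(2M)$. This gives $bv_1e^{bv_1}\ge K\ge1$, so $bv_1\ge1/2$. Therefore $v_K\ge1/(4b)$. Strong convexity gives $P(w)-P^\star\ge\frac\lambda2v_K^2\ge1/(16\kappa)$. $\square$

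**Proof of Theorem 2.** We check the hypothesis of Lemma 9 in each part. It also implies $M\le\kappa$, and hence $G_0\le\log\kappa$.

(a) Take $K=\lfloor(\kappa/n)^{1/3}/2\rfloor$ and $r=K-1$. Give each block its own chain. Then $4K^2M=8K^3\le\kappa/n$.

Suppose a call point involves only the first $j$ coordinates of the called block's chain. The returned gradient is then supported on the first $j+1$ coordinates of that chain. Reaching the last coordinate of every chain takes at least $nK\ge n^{2/3}\kappa^{1/3}/4$ calls. Sweeps do not enlarge the span, so Lemma 9 applies.

(b) Use a single chain with its source in block 1, and take

$$K=\Big\lfloor\tfrac16\min\{\sqrt{\kappa/n},\kappa^{1/3}\}\Big\rfloor\ge2,\qquad r=\Big\lceil\frac{K-1}{\lfloor n/2\rfloor}\Big\rceil\le\frac{3K}n+1.$$

Then $4K^2M\le24K^3/n+16K^2\le\kappa/n$. Split the links into $r$ consecutive groups of size at most $\lfloor n/2\rfloor$. Assign each group to blocks by an independent uniform injection. A link from the $h$-th group occupies the $h$-th pair of its owner. Given $o(1),\dots,o(j-1)$, the owner $o(j)$ is uniform over at least $n/2$ blocks.

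Stage 1 begins with the run. Stage $j$ ends at its first call to $o(j)$, and stage $j+1$ then begins. By induction, every call point in stage $j$ is supported on $e_1,\dots,e_j$. At such a point, every link beyond $j$ has zero scores and cancelling gradient terms, exactly like an unused pair. The answer of a block other than $o(j)$ is therefore determined by the query and $o(1),\dots,o(j-1)$.

Condition on these owners and on the random seed of the method. The blocks tried in stage $j$ then follow a fixed sequence until $o(j)$ is hit. The expected length of the stage is thus at least $n/4$.

By Lemma 9, all $K-1$ stages must end before the span contains an $\epsilon$-solution. The expected number of calls is at least

$$\frac{(K-1)n}4\ge\frac1{96}\min\{\sqrt{n\kappa},\,n\kappa^{1/3}\}.\qquad\square$$
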